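# Stability regions classified: topology of affine polynomial families with an odd number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of parameters for which all roots of a monic polynomial, depending affinely on $r$ real parameters, lie in an open semialgebraic region $\Omega$ that is neither empty nor dense. The degree of the polynomial is arbitrary. For odd $r=2d+1$ we classify these stability regions up to homeomorphism: their types correspond bijectively to the homotopy types of finite complexes of dimension at most $d$. For even $r$ we determine the simply connected homotopy types, provided the complement of $\Omega$ has no bounded component.

The main tool is a model of an arbitrary $d$-complex, cut out of a product of $d+1$ planar trees by conditions on complex affine functions. We also show that the sets of stabilizing PID gains for plants of relative degree at least two are, up to homeomorphism, exactly the finite disjoint unions of open handlebodies. For five-parameter families, simple connectivity of the Hurwitz stability region is undecidable.

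## 1. Introduction

Let $\Omega\subset\mathbb C$ be an open semialgebraic set. The classical examples are the left half-plane (Hurwitz stability) and the unit disc (Schur stability). We call $\Omega$ *proper* if it is neither empty nor dense. An *$r$-parameter family* is a polynomial
$$p_k(z)=f_0(z)+k_1f_1(z)+\dots+k_rf_r(z),\qquad k\in\mathbb R^r,$$
where $f_0$ is monic of some degree $n$ and the other $f_i$ have smaller degree. The family is *real* if all $f_i$ have real coefficients. A family with $q$ complex parameters is a special family with $2q$ real ones.

The *$D$-stratum* $(a,b,c)$ of a family consists of those $k$ for which $p_k$ has $a$ roots in $\Omega$, $b$ roots on $\partial\Omega$ and $c$ roots outside $\overline\Omega$. The stratum $(n,0,0)$ is the *stability region*. The connected components of the strata $(a,0,c)$ are the *regions of $D$-decomposition*.

G. Violet [Vio] used symmetric products to describe the $D$-strata of the indeterminate polynomial, all of whose coefficients are free. Their components are homotopy equivalent to products of skeleta of tori. A control problem has a different shape: the controller has a few gains, and the plant may have any order. Classification for such affine families is named in [Vio] among the ultimate goals of the theory. We carry it out for the topological type of the stability region when the number of parameters is odd.

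**Theorem 1 (Classification).** *Let $\Omega$ be proper and let $r=2d+1$.*

1. *A space is homotopy equivalent to the stability region of an $r$-parameter family if and only if it is homotopy equivalent to a finite complex of dimension at most $d$.*
2. *Two such stability regions are homeomorphic if and only if they are homotopy equivalent.*

*The same holds for regions of $D$-decomposition, with connected complexes. If $\Omega$ is invariant under conjugation, real families suffice.*

Thus three parameters give only handlebodies, while five give every finitely presented fundamental group. The answer does not depend on $\Omega$. The degree $n$ depends on the complex, and we do not estimate it.

The main part of Theorem 1 is the realization of every $d$-complex with only $2d+1$ parameters. The restriction on dimension holds more generally.

**Theorem 2 (Dimension of a $D$-stratum).** *For every open semialgebraic $\Omega$, every $D$-stratum of an $r$-parameter family is homotopy equivalent to a finite complex of dimension at most $r/2$.*

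**Theorem 3 (Even number of parameters).** *Let $\Omega$ be proper. Every finite complex of dimension less than $q$ is homotopy equivalent to the stability region of a family with $q$ complex parameters. If $\mathbb C\setminus\Omega$ has no bounded component, then every simply connected stability region with $2q$ real parameters is homotopy equivalent to such a complex.*

For even $r$ we do not settle the case of a non-trivial fundamental group; see Question 1 at the end.

There are two applications to Hurwitz stability. For a real plant $N/D$, the *stabilizing PID gains* are the triples for which $zD+(k_I+k_Pz+k_Dz^2)N$ is Hurwitz stable. An *open handlebody* is the interior of a 3-ball with finitely many orientable 1-handles.

**Theorem 4 (PID controllers).** *A non-empty space is homeomorphic to the set of stabilizing PID gains of a plant with $\deg N\le\deg D-2$ if and only if it is a finite disjoint union of open handlebodies.*

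**Theorem 5 (Five parameters).** *No algorithm decides whether the Hurwitz stability region of a five-parameter family with rational coefficients is simply connected.*

Section 2 reviews earlier work, and Section 3 collects the tools. Section 4 proves the restrictions on topology. Section 5 builds the models in products of trees, and Section 6 turns them into polynomial families. Section 7 completes the proofs of the theorems above.

## 2. Historical review

The method of $D$-decomposition is due to Yu. I. Neimark [Nei]. Its topological study has mostly concerned connected components. E. N. Gryazina and B. T. Polyak [GP] bounded the number of regions for one and two parameters. J. Bu, A. Mesbahi and M. Mesbahi [BMM] gave a complete proof of the bound $\lceil n/2\rceil$ for the stability intervals of one gain. For PID controllers, the sections with fixed $k_P$ are known to be unions of convex polygons [DHB]. Convexity of two-parameter regions is studied in [HS], and the geometry of affine slices of stable polynomials in [DRS].

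Full topological descriptions are known for the indeterminate polynomial, from A. Fam and J. Meditch [FM] to [Vio]. For the stratification by multiplicities of real roots, J. Borcea and B. Shapiro [BoS] classified generic pencils.

Several ideas used below come from other work.

Theorem 2 is an analogue of the Andreotti–Frankel theorem [AF]. Related results exist for arrangements of subspaces of codimension two [Adi] and for partially convex domains with smooth boundary [Gro]. Corners weaken the bounds valid in the smooth case, as K. Diederich and J. E. Fornæss found for $q$-convex functions [DF]. The passage from homotopy type to homeomorphism type follows the theory of stable thickenings of B. Mazur and C. T. C. Wall [Maz, Wal].

J. Löfberg [Löf] combined several stability conditions into one affine family by placing them at widely separated frequencies, in his proof that static output feedback is NP-hard. He also used an unstable zero to exclude large gains, as did G. Barkai and I. Shames [BaS]. Section 6 uses both devices. We apply them to arbitrary planar conditions and arbitrary $\Omega$, and we keep track of the homeomorphism type. In those reductions the number of gains grows with the instance. Here it has to stay equal to $2d+1$ however large the complex is, which is the purpose of Section 5.

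## 3. Prerequisites: semialgebraic functions and the continuity argument

**Lemma 1.** *Let $g$ be a continuous semialgebraic function on a semialgebraic set.*

1. *Finitely many points divide $\mathbb R$ into open intervals over each of which $g$ is a trivial fibration.*
2. *Suppose that $g\ge0$ and that $\{g\le c\}$ is compact for some $c>0$. Then for small $\delta>0$ the inclusions of $\{g=0\}$ into $\{g<\delta\}$ and $\{g\le\delta\}$ are homotopy equivalences.*
3. *Let $Y\subset\mathbb R^N\times[0,1]$ be compact and semialgebraic, with fibres $Y_t$ increasing in $t$. Then $Y_0\subset Y_t$ is a homotopy equivalence for small $t$.*
4. *Suppose that $g$ is locally Lipschitz on an open set, and let $\partial g$ be its Clarke subdifferential. Then $g$ takes finitely many values on $\{k:0\in\partial g(k)\}$. Over an open interval free of these values there is a smooth vector field $v$ with $\langle v(k),\xi\rangle>0$ for all $\xi\in\partial g(k)$. The function $g$ strictly increases along $v$.*

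*Proof.* Parts 1 and 2 follow from Hardt's triviality theorem and the triangulation of semialgebraic functions [BCR, Ch. 9]. For part 3, apply part 2 to the function $t$ on $Y$, and note that $Y\cap\{t\le\delta\}$ deformation retracts upwards onto $Y_\delta\times\{\delta\}$. The finiteness in part 4 is the nonsmooth Sard theorem of [BDLS]. The sets $\partial g(k)$ are compact, convex and upper semicontinuous in $k$ [Cla], so $v$ is obtained by separation and a partition of unity. ∎

We use part 4 in two cases. If $g$ is a maximum of smooth functions, $\partial g(k)$ contains the gradients of those attaining the maximum. If $g$ is the distance to a closed set not containing $k$, then $\partial g(k)$ contains $(k-y)/|k-y|$ for every nearest point $y$.

**Lemma 2 (Continuity argument).** *Let $g$ be continuous on an open set $G\subset\mathbb R^r$, and let $C=\{a\le g\le b\}$ be compact. Let $v$ be a smooth vector field near $C$ along which $g$ strictly increases. Let $S$ be open and $T$ closed in $G$, with*
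$$\{g\le a\}\subset S\subset T\subset\{g<b\}.$$
*Suppose that the trajectory through each point of $T\setminus S$ lies in $S$ for small negative times and outside $T$ for small positive times. Then $S$ is homeomorphic to $\{g<b\}$, and the inclusion is a homotopy equivalence.*

*Proof.* No half-trajectory stays in $C$, since $g$ would be constant on its limit set. So the flow identifies $C$ with $\{g=a\}\times[a,b]$, the second coordinate being $g$.

On the trajectory starting at $x\in\{g=a\}$, let $\tau(x)$ be the first level outside $S$. The corresponding point lies in $T\setminus S$, so the trajectory leaves $T$ there. It cannot return, because a first point of return would be immediately preceded by points of $S$. Hence the trajectory meets $S$ in $[a,\tau(x))$ and $T$ in $[a,\tau(x)]$. As $S$ is open and $T$ is closed, $\tau$ is continuous. Rescaling $[a,\tau(x))$ to $[a,b)$ proves both claims. ∎

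## 4. Topology of a $D$-stratum of an affine family

**Definition 1.** A *flat* is an affine subspace of codimension two in $\mathbb R^r$, $r\ge2$. An open semialgebraic set $G\subset\mathbb R^r$ is *flat-convex* if every point of $\partial G$ lies on a flat disjoint from $G$.

For fixed $z$, the set $L_z=\{k:p_k(z)=0\}$ is empty or is an affine subspace of codimension at most two. So for closed semialgebraic $E\subset\mathbb C$, any union of components of
$$\{k: p_k\text{ has no root in }E\}$$
is flat-convex. This covers stability regions and regions of $D$-decomposition.

**Theorem 6 (Handles).** *A flat-convex set $G\subset\mathbb R^r$ is homeomorphic to the interior of a compact smooth $r$-dimensional submanifold of $\mathbb R^r$ built from handles of index at most $r/2$.*

*Proof.* By Lemma 1(1), intersecting $G$ with a large open cube does not change its homeomorphism type, and the inclusion is a homotopy equivalence. The intersection is flat-convex. So we may assume that $G$ is bounded.

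*Step 1: finitely many tubes.* Put $d(k)=\operatorname{dist}(k,\mathbb R^r\setminus G)$. Choose $\delta$ so that $(0,3\delta)$ contains none of the exceptional values of $d$ from Lemma 1(1) and 1(4). Then $\{d>\delta/2\}$ is homeomorphic to $G$, and its inclusion is a homotopy equivalence. Let $v$ be the field given by Lemma 1(4) for $-d$. Thus $\langle v(k),k-y\rangle<0$ whenever $\delta/2\le d(k)\le2\delta$ and $y\notin G$ is nearest to $k$.

Take $0<\eta<\delta/4$ and a finite $\eta$-net in $\partial G$. Choose flats $L_1,\dots,L_m$ through its points, all disjoint from $G$. Put
$$h_i=\operatorname{dist}(\cdot,L_i)^2-\rho_i^2,\qquad \delta<\rho_i<\delta+\eta.$$
By Sard's theorem we can choose the radii so that, at every point, the $h_i$ vanishing there have independent gradients. Let
$$S=\{k\in G:\text{ all }h_i>0\},\qquad T=\{k\in G:\text{ all }h_i\ge0\}.$$
On $G$ we have $d\le\min_i\operatorname{dist}(\cdot,L_i)\le d+\eta$. Therefore
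$$\{d\ge2\delta\}\subset S\subset T\subset\{d\ge\delta-\eta\},$$
and $T$ is compact.

Suppose that $k\in T$ and $h_i(k)=0$. The projection $y$ of $k$ to $L_i$ lies outside $G$ and satisfies $|k-y|\le d(k)+2\eta$. For small $\eta$, compactness gives $\langle v(k),k-y\rangle<0$ for all such pairs. So $h_i$ has negative derivative along $v$ at $k$. By Lemma 2, $S$ is homeomorphic to $G$, and $S\subset G$ is a homotopy equivalence.

*Step 2: a Morse function.* For $\mu>0$ and $|k^0|\le1$ consider
$$\Phi(k)=|k-k^0|^2-\mu\sum_i\log h_i(k).$$
This function is proper and bounded below on $S$. Let $k$ be a critical point, and put $I=\{i:h_i(k)\le\mu^{3/4}\}$.

Since $T$ is compact, for small $\mu$ the least singular value of $(\nabla h_i(k))_{i\in I}$ is at least a constant $c>0$. For $i\notin I$ we have $\mu/h_i\le\mu^{1/4}$. The equation
$$2(k-k^0)=\sum_i\frac{\mu}{h_i}\nabla h_i$$
now shows that all $\mu/h_i$ are bounded by a constant $C$. The constants do not depend on $\mu$, $k^0$ or $k$. In particular, for fixed $\mu$ the critical set is compact.

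Let $P_i$ be the orthogonal projection onto the plane normal to $L_i$. Then
$$\operatorname{Hess}\Phi(\xi)=2|\xi|^2+\sum_i\Big(\frac{\mu}{h_i^2}\langle\nabla h_i,\xi\rangle^2-\frac{2\mu}{h_i}|P_i\xi|^2\Big).$$
For small $\mu$ this form is positive definite on each of two subspaces.

- On the span of the $\nabla h_i$, $i\in I$, it is at least $(2+c^2\mu^{-1/2}-2mC)|\xi|^2$. This subspace has codimension $r-|I|$.
- Consider the subspace where $P_i\xi$ is parallel to $\nabla h_i$ for all $i\in I$. It has codimension at most $|I|$. There $\langle\nabla h_i,\xi\rangle^2\ge4h_i|P_i\xi|^2$ for $i\in I$, so the terms with $i\in I$ are non-negative. The form is at least $(2-2m\mu^{1/4})|\xi|^2$.

So the index is at most $\min(|I|,r-|I|)\le r/2$. For generic $k^0$ the function $\Phi$ is Morse, and it then has finitely many critical points. A sublevel set above all critical values is the required manifold. ∎

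*Proof of Theorem 2.* We may assume that $r\ge2$ and $\partial\Omega\ne\varnothing$. Let $s(z)$ be the signed distance to $\partial\Omega$, negative on $\Omega$. Let $s_1(k)\le\dots\le s_n(k)$ be its values at the roots of $p_k$. Put
$$\varphi=\min\Big(-s_a,\ s_{a+b+1},\ \frac1{1+|k|_\infty}\Big),\qquad \chi=\max_{a<i\le a+b}|s_i|.$$
Here non-existent terms are omitted, and $\chi=0$ if $b=0$. The stratum $(a,b,c)$ is $\{\varphi>0,\ \chi=0\}$.

By Lemma 1(1), for small $\varepsilon$ the stratum deformation retracts onto the compact set $\{\varphi\ge\varepsilon,\ \chi=0\}$. Apply Lemma 1(2) to $\max(\varepsilon-\varphi,\chi)$. For small $\theta<\varepsilon/2$, the stratum is then homotopy equivalent to
$$G=\{\varphi>\varepsilon-\theta,\ \chi<\theta\}.$$
For $k\in G$ no root lies in $E=\{\theta\le|s|\le\varepsilon-\theta\}$. At a point of $\partial G$, either some root lies in $E$, or $k$ lies on the boundary of an open cube containing $G$. So $G$ is flat-convex, and Theorem 6 applies. ∎

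**Theorem 7 (Homotopy type determines the region).** *Homotopy equivalent flat-convex subsets of $\mathbb R^{2d+1}$ are homeomorphic.*

*Proof.* We may assume that both sets are connected. By Theorem 6 they are homeomorphic to the interiors of manifolds $N_1,N_2\subset\mathbb R^{2d+1}$ with handles of index at most $d$. For $d=1$ these are orientable handlebodies, which are classified by their first Betti number.

Let $d\ge2$. By Phillips' theorem [Phi], a fibrewise isomorphism of tangent bundles whose source is an open manifold is homotopic to the differential of a local diffeomorphism. Both tangent bundles here are trivial. So there is an immersion $N_1\to\operatorname{int}N_2$ that is a homotopy equivalence.

The descending manifolds of the Morse function form a compact spine of $N_1$ of dimension at most $d$. By general position we can make the immersion injective on the spine, and hence on a neighbourhood of it. The gradient flow shrinks $N_1$ into this neighbourhood. So we may assume that $N_1\subset\operatorname{int}N_2$ and that the inclusion is a homotopy equivalence.

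Put $W=N_2\setminus\operatorname{int}N_1$. The spines have codimension at least three, so the inclusions $\partial N_i\subset N_i$ and $W\subset N_2$ induce isomorphisms on $\pi_0$ and $\pi_1$. Excision in the universal covers shows that $\partial N_1\subset W$ is a homotopy equivalence. By duality so is $\partial N_2\subset W$.

The weak $h$-cobordism theorem [Con] says that an $h$-cobordism of dimension at least five, with one end removed, is homeomorphic to the other end times $[0,1)$. Hence $\operatorname{int}N_2$ is $N_1$ with an open collar attached. ∎

For even $r$ there is a further restriction. If $G$ is a stability region and $z\notin\Omega$, let $e_z\in H^1(G;\mathbb Z)$ be the winding class of the map $k\mapsto p_k(z)\in\mathbb C\setminus\{0\}$.

**Proposition 1.** *Let $r=2q$. Then $H^q(G;\mathbb Z)$ is generated by the products $e_{z_1}\cdots e_{z_q}$, where the $z_i$ lie in distinct bounded components of $\mathbb C\setminus\Omega$.*

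*Proof.* In Step 1 of the proof of Theorem 6, choose each flat inside some $L_z$ with $z\notin\Omega$, or inside a face hyperplane of the cube. Put $A_i=\{h_i\le0\}$, $A=\bigcup A_i$ and $M=\mathbb R^{2q}\setminus A$. The tubes cover the boundary of the truncated region, so $S$ is a union of components of $M$. Hence $H^q(M)$ surjects onto $H^q(S)=H^q(G)$.

Duality identifies $H^q(M)$ with the Borel–Moore group $H^{BM}_{q-1}(A)$. Consider the Mayer–Vietoris spectral sequence
$$E^1_{s,t}=\bigoplus_{|I|=s+1}H_t^{BM}\Big(\bigcap_{i\in I}A_i\Big)\ \Longrightarrow\ H^{BM}_{s+t}(A).$$
A non-empty intersection of $s+1$ tubes is a compact convex set times $\mathbb R^e$, where $e\ge2(q-1-s)$. Its Borel–Moore homology is concentrated in degree $e$. So the only term of total degree at most $q-1$ that can be non-zero is $E^1_{q-1,0}$. It therefore surjects onto $H^{BM}_{q-1}(A)$, naturally with respect to subfamilies of tubes.

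It follows that $H^q(M)$ is generated by classes restricted from complements of $q$ tubes with transversal axes. Such a complement is homotopy equivalent to a $q$-torus. Its top class is the product of the $q$ winding classes around the axes.

On $S$, the winding class around an axis is $\pm e_z$ if the axis equals $L_z$. Otherwise the axis lies in a hyperplane disjoint from $S$, and the class is zero. Finally, $e_z^2=0$, and $e_z$ depends only on the component of $\mathbb C\setminus\Omega$ containing $z$. It vanishes for unbounded components, because $p_k(z)/z^n\to1$ as $z\to\infty$, uniformly on each loop in $G$. ∎

## 5. Complexes in products of trees

**Definition 2.** A *planar presentation* of $X\subset\mathbb R^r$ is an equality $X=\bigcap_j\ell_j^{-1}(F_j)$ with finitely many terms. Here the $F_j\subset\mathbb C$ are compact contractible polyhedra, and the $\ell_j:\mathbb R^r\to\mathbb C$ are affine maps whose linear parts have trivial common kernel.

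**Theorem 8 (Models).** *Every non-empty finite complex of dimension at most $d$ is homotopy equivalent to a set $X\subset\mathbb R\times\mathbb C^d\subset\mathbb C^{d+1}$ that has a planar presentation by complex affine functions.*

We add one skeleton at a time, using one new complex coordinate that ranges over a tree. The tree has one leg for each new simplex. Along that leg, the fibre first shrinks to a model of the boundary of the simplex and then grows to a contractible set. This attaches the simplex. A hook in each leg lets us shrink the fibre there without affecting the other legs.

For $0<\alpha\le\pi/4$ let $C_\alpha$ be the closed cone $\{|\arg w|\le\alpha\}$, including $0$.

**Definition 3.** An *obstacle* is a pair $(\ell,O)$. Here $\ell$ is a complex affine function, and $O\subset\mathbb C$ is an open semilinear set with $O+C_\alpha\subset O$ for some $\alpha>0$. The obstacle *removes* the set $\ell^{-1}(O)$. For a compact set $P$ and a finite list $\mathcal O$ of obstacles, $P[\mathcal O]$ denotes the part of $P$ that is not removed.

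Let $Q=\{|\operatorname{Re}w|<R,\ |\operatorname{Im}w|<R\}$ contain $\ell(P)$. For $0<\beta\le\alpha$ put
$$O^\beta=(O\cap Q)+C_\beta.$$
Since $O\cap Q\subset O^\beta\subset O$, the obstacles $(\ell,O^\beta)$ and $(\ell,O)$ remove the same part of $P$. Moreover $O^\beta\subset\{\operatorname{Re}w>-R\}$.

If $Q'$ is a larger concentric closed square, the polyhedron $Q'\setminus O^\beta$ deformation retracts horizontally onto the left side of $Q'$. Consequently, when $P$ is a product of planar polygonal trees, $P[\mathcal O]$ has a planar presentation by complex affine functions.

A finite CW complex is homotopy equivalent to a finite simplicial complex of the same dimension [Hat, Theorem 2C.5]. So Theorem 8 follows from the next statement.

**Proposition 2.** *Let $K$ be a non-empty finite simplicial complex of dimension at most $d$. There exist*

- *a product $P=\Gamma_0\times\dots\times\Gamma_d$ of polygonal trees in $\mathbb C$, with $\Gamma_0\subset\mathbb R$;*
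- *finite lists of obstacles $\mathcal O(L)$, one for each subcomplex $L\subset K$, with $\mathcal O(L_1)\supset\mathcal O(L_2)$ whenever $L_1\subset L_2$;*
- *a continuous map $\varphi:K\to P$,*

*such that $\varphi$ restricts to a homotopy equivalence $L\to X(L):=P[\mathcal O(L)]$ for every $L$.*

*Proof.* A point counts as a tree. For $d=0$, identify the vertices with $1,\dots,m\in\Gamma_0=[1,m]$. Any bounded open interval of the real axis is removed by an obstacle $(ix,O)$, where $O$ is a translate of $\operatorname{int}C_{\pi/4}$. Remove all intervals $(j,j+1)$, and also $(j-\frac12,j+\frac12)$ for each vertex $j\notin L$.

Now let $P,\mathcal O,\varphi,X$ be given for the $(d-1)$-skeleton $K'$. Let $\sigma_1,\dots,\sigma_m$ be the $d$-simplices. If there are none, take $\Gamma_d=\{0\}$. Otherwise fix $\alpha$ and $Q$ suitable for all the given obstacles, and put
$$\gamma=\frac{\alpha}{4m+2},\qquad u_j=e^{4ij\gamma},\qquad c=2-e^{-i\gamma}.$$

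*Step 1: the tree.* For $t>0$ take the polygonal arc with consecutive vertices
$$0,\qquad 2,\qquad c,\qquad c+t^{-1}e^{2i\gamma}.$$
It is a simple arc in the sector $0\le\arg w\le2\gamma$. Call the vertex $2$ its *tip* and the last edge its *tail*. The $j$-th *leg* is this arc multiplied by $u_j$. The legs meet only at $0$, and their union is a tree $\Gamma\subset C_\alpha$.

The cone $u_j(2+C_\gamma)$ is at distance at least $\sin2\gamma$ from $0$, from the $j$-th tail, and from all other legs. To see this, divide by $u_j$. The function $\operatorname{Im}\big((w-2)e^{-i\gamma}\big)$ is non-positive on $2+C_\gamma$ and is at least $\sin2\gamma$ on the tail. The other legs lie in $\{|\arg w|\ge2\gamma\}$, whereas $2+C_\gamma\subset\{|w|\ge2,\ |\arg w|\le\gamma\}$.

Fix $\varepsilon>0$ with $3\varepsilon R<\sin2\gamma$. This choice does not depend on $t$.

*Step 2: the obstacles.* Let $L\subset K$ be a subcomplex and put $L'=L\cap K'$. In the variables $(x,y)\in P\times\Gamma$, the new list for $L$ consists of
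$$
\begin{aligned}
&\text{(A)}\quad\big(\ell(x)-4Rty,\ O^\alpha\big) &&\text{for }(\ell,O)\in\mathcal O(L');\\
&\text{(B)}\quad\big(\ell(x)+\varepsilon^{-1}(y/u_j-2),\ O^\gamma\big) &&\text{for all }j\text{ and }(\ell,O)\in\mathcal O(\partial\sigma_j);\\
&\text{(C)}\quad\big(e^{-i\gamma}y/u_j,\ \operatorname{int}C_{2\gamma}\big) &&\text{for all }j\text{ with }\sigma_j\not\subset L.
\end{aligned}
$$
These lists decrease as $L$ grows. Let $Y_t(L)$ be what remains of $P\times\Gamma$.

Obstacle (C) removes exactly the points over the $j$-th leg other than those over $0$.

If an obstacle (B) removes $(x,y)$, then $y/u_j$ is within $3\varepsilon R$ of $2+C_\gamma$. So $y$ lies on the first two edges of the $j$-th leg and differs from $0$ and $u_jc$. On these edges $y/u_j-2=-sw$, where $s$ is the distance from the tip and $w\in\{1,e^{-i\gamma}\}\subset C_\gamma$. The part removed from the fibre is
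$$\{x:\ \ell(x)\in O^\gamma+\varepsilon^{-1}sw\}.$$
It decreases as $s$ grows. At the tip it is the part removed by $(\ell,O)$.

*Step 3: long tails.* Identify the trees for different $t$ by parametrizing each tail linearly by $s\in[0,1]$. The sets removed by (B) and (C) then do not depend on $t$.

Write $ty=ty'+y''$. Off the tails put $y'=y$ and $y''=0$. On the $j$-th tail put $y'=u_jc$ and $y''=su_je^{2i\gamma}$. Both $y'$ and $y''$ are continuous on the tree, take values in $C_\alpha$, and do not depend on $t$. Obstacle (A) removes the points with
$$\ell(x)\in O^\alpha+4R(ty'+y'').$$
This formula also defines $Y_0(L)$. It shows that the sets $Y_t(L)$ increase with $t$ and form a compact semialgebraic family for $0\le t\le1$.

By Lemma 1(3) we can fix $t>0$ such that $Y_0(L)\subset Y_t(L)$ is a homotopy equivalence for all $L$. It remains to study $Y_0(L)$.

*Step 4: the homotopy type.* The fibre of $Y_0(L)$ over $0$ is $X(L')$. If $\sigma_j\subset L$, the fibres along the $j$-th leg behave as follows.

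- On the first edge they decrease from $X(L')$ to $X(L')\cap X(\partial\sigma_j)=X(\partial\sigma_j)$.
- On the second edge they increase back to $X(L')$.
- On the tail they increase to $P$. Indeed, at its end $\operatorname{Re}(\ell(x)-4Ry'')<R-4R\cos\alpha<-R$.

Sliding $y$ towards $0$ deformation retracts the part over all the first edges onto $X(L')\times\{0\}$. Sliding $y$ to the end of the tail deformation retracts the part over the last two edges of the $j$-th leg onto a copy of $P$, which is contractible. These two parts meet in $X(\partial\sigma_j)\times\{2u_j\}$.

Divide $\sigma_j$ into a collar $\partial\sigma_j\times[0,1]$ and an inner simplex. Define the new map by $(\varphi,0)$ on $K'$ and by $(x,s)\mapsto(\varphi(x),2su_j)$ on the collar. Extend it over the inner simplex with values in the contractible part of $Y_0(\sigma_j)$ just described. This map sends every $L$ into $Y_0(L)$.

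It is a homotopy equivalence from $L'$ with its collars to the part over the first edges. It is also a homotopy equivalence from each inner simplex to its contractible part, and on the intersections of these pieces. All the spaces are compact polyhedra. The gluing lemma for homotopy equivalences shows that $L\to Y_0(L)$ is a homotopy equivalence. ∎

## 6. From planar presentations to polynomials

**Theorem 9 (Realization).** *Let $\Omega$ be proper, and let $X\subset\mathbb R^r$ have a planar presentation. Then some $r$-parameter family has a bounded stability region homotopy equivalent to $X$.*

*If $\mathbb R^r=\mathbb C^q$ and the $\ell_j$ are complex affine, one can choose a family with $q$ complex parameters. Alternatively, if $\Omega$ is invariant under conjugation, one can choose a real family with rational coefficients.*

We first replace the polyhedra by analytic discs. Add constants to the $\ell_j$ and translate the $F_j$ accordingly, so that $0\in F_j$. Put $\rho_j=0$ on $F_j$, and elsewhere put
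$$\rho_j(w)=\prod\big(|w-a|+|w-b|-|a-b|\big).$$
The product runs over the segments $[a,b]$ that make up $\partial F_j$, with $a=b$ if $F_j$ is a point. The function $\rho_j$ is continuous, proper and semialgebraic. Off $F_j$ it is positive and real analytic. The function
$$g=\max_j\rho_j\circ\ell_j$$
is proper and has zero set $X$.

By Lemma 1 we can fix $\delta>0$ with three properties:

- $\{g<2\delta\}$ is homotopy equivalent to $X$;
- there is a field $v$ as in Lemma 1(4) on $\{0<g<3\delta\}$;
- $\delta$ is a regular value of each $\rho_j$, and $\{\rho_j\le\delta\}$ is contractible.

Thus each $\{\rho_j\le\delta\}$ is a closed disc with analytic boundary. Let $\psi_j$ map the unit disc conformally onto $\{1/w:\rho_j(w)>\delta\}\cup\{0\}$, with $\psi_j(0)=0$. By reflection, all the $\psi_j$ extend univalently to a neighbourhood of a disc $|u|\le1+\kappa$, $\kappa>0$.

The equation $\ell_j(k)\psi_j(u)=1$ has a solution $u=u_j(k)$ with $|u|\le1$ exactly when $\rho_j(\ell_j(k))\ge\delta$. Equality corresponds to $|u|=1$. Write $\partial_v$ for the derivative along $v$. By the choice of $v$,
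$$\partial_v\log|u_j|<0\quad\text{wherever }\rho_j\circ\ell_j=g=\delta.\tag{1}$$

Let $\Pi$ be the open right half-plane, and let $m$ be a positive integer. For each pair $\lambda=(j,\omega)$ with $\omega^m=1$ define a *local factor*
$$\phi_\lambda(\zeta,k)=1-\ell_j(k)\,\psi_j(\omega B(\zeta)),\qquad B(\zeta)=\frac{1-\zeta}{(1+\zeta)^2}.$$
On $\overline\Pi$ we have $|B(\zeta)|\le|1+\zeta|^{-1}\le1$. So the local factors are holomorphic on the neighbourhood $U=\{|B|<1+\kappa\}$ of $\overline\Pi$, and they tend to $1$ at infinity.

**Lemma 3.** *For large $m$ the following hold.*

1. *If $g(k)\le\delta/2$, no local factor has a zero in $\overline\Pi$.*
2. *If $g(k)\ge2\delta$, some local factor has a zero in $\Pi$.*
3. *If no local factor has a zero in $\Pi$, then every zero $\zeta$ of a local factor on the imaginary axis is simple and satisfies $\operatorname{Re}\partial_v\zeta>0$.*

*Proof.* Part 1 follows from $|B|\le1$.

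The open set $B(\Pi)$ contains $[0,1)$. So for each $s<1$ its rotations by the $m$-th roots of unity cover the disc $|u|\le s$, once $m$ is large. For each $\delta'>\delta$, the inequality $\rho_j(\ell_j(k))\ge\delta'$ confines $u_j(k)$ to such a disc. Hence, for large $m$, the inequality $g(k)\ge\delta'$ forces a zero in $\Pi$. This gives part 2.

In the situation of part 3, let $\zeta$ be a zero of $\phi_{(j,\omega)}$. The same observation gives
$$\delta\le\rho_j(\ell_j(k))\le g(k)\le\delta+o(1)$$
uniformly as $m\to\infty$. So $|B(\zeta)|=|u_j(k)|\to1$, which forces $\zeta\to0$. Near this zero the equation is $\omega B(\zeta)=u_j(k)$, and $B'(0)/B(0)=-3$. Hence the zero is simple and
$$\partial_v\zeta=\big(-\tfrac13+o(1)\big)\,\partial_v\log u_j.$$
Its real part is positive for large $m$, by (1) and compactness. ∎

Fix such an $m$. Lemma 3 remains true if we add the mirror factors $\overline{\phi_\lambda(\bar\zeta,k)}$ to the list.

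Since $\Omega$ is proper, the semialgebraic set $\partial\overline\Omega$ separates the plane. It therefore contains an analytic arc with $\Omega$ on one side and $\mathbb C\setminus\overline\Omega$ on the other. For each local factor choose a point $z_\lambda$ in a fixed compact piece of such an arc, with outer unit normal $\nu_\lambda$. The points may depend on a small parameter $\varepsilon$. Use the local coordinates
$$\zeta_\lambda=\frac{z-z_\lambda}{\varepsilon\nu_\lambda}.$$
In the coordinate $\zeta_\lambda$, the set $\Omega$ has a defining function that tends to $\operatorname{Re}\zeta_\lambda$ in $C^1$ on bounded sets as $\varepsilon\to0$.

**Lemma 4.** *For each small $\varepsilon$ let $p_k$ be an $r$-parameter family, and let $M$ be a polynomial with all roots in $\Omega$. Put $F=p_k/M$. Suppose that, as $\varepsilon\to0$ and uniformly in $k$,*

- *(a) $|F-1|\le(1+|k|)\big(C\sum_\lambda|B(\zeta_\lambda)|+o(1)\big)$ uniformly outside $\Omega$, with $C$ constant;*
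- *(b) in each coordinate $\zeta_\lambda$, $F-\phi_\lambda=o(1)(1+|k|)$ uniformly on compact subsets of $U$.*

*Then for small $\varepsilon$ the stability region $S$ of $p_k$ is bounded and homeomorphic to $\{g<2\delta\}$.*

*Proof.* Let $T$ be the closed set of those $k$ for which all roots lie in $\overline\Omega$. We check the hypotheses of Lemma 2 along sequences $\varepsilon_i\to0$ and $k_i\in\mathbb R^r$, passing to subsequences as needed.

Suppose that $k_i\to k$ and that $z_i\notin\Omega$ is a root of $p_{k_i}$. By (a), some $\zeta_\lambda(z_i)$ stays bounded. By (b) it converges to a zero of $\phi_\lambda(\cdot,k)$ in $\overline\Pi$. This zero is on the imaginary axis if the $z_i$ lie on $\partial\Omega$. Conversely, by Hurwitz's theorem, a zero of $\phi_\lambda(\cdot,k)$ in $\Pi$ gives a root of $p_{k_i}$ outside $\overline\Omega$ for large $i$.

With Lemma 3(1), this shows that $\{g\le\delta/2\}\subset S$ for small $\varepsilon$.

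Next we show that $T\subset\{g<2\delta\}$ for small $\varepsilon$. Lemma 3(2) excludes bounded sequences of counterexamples. If $|k_i|\to\infty$, then $\ell_j(k_i)/|k_i|\to c\ne0$ for some $j$, because the linear parts have trivial common kernel. By (b), in the coordinate $\zeta_{(j,1)}$ the functions $F/|k_i|$ converge to $-c\,\psi_j(B(\zeta))$. This limit has an isolated zero at $\zeta=1\in\Pi$. So $k_i\notin T$ for large $i$.

Finally, let $k_i\in T\setminus S$ converge to $k$. Then no local factor has a zero in $\Pi$ at $k$. So roots on $\partial\Omega$ converge, in local coordinates, to zeros described by Lemma 3(3). The convergence in (b) includes derivatives, since the functions are holomorphic in $\zeta$ and affine in $k$. Hence for small $\varepsilon$, at each point of $T\setminus S$, every root on $\partial\Omega$ is simple and crosses $\partial\Omega$ transversally outwards along $v$. Lemma 2 now applies. ∎

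*Proof of Theorem 9.* Take fixed distinct points $z_\lambda$. Let $\psi_j^\varepsilon$ be the Taylor polynomial of $\psi_j$ of degree $e=\lceil1/\varepsilon\rceil$. Put
$$F=1-\sum_{\lambda=(j,\omega)}\ell_j(k)\,\psi_j^\varepsilon(\omega B(\zeta_\lambda)),\qquad M=\prod_\lambda(z-z_\lambda+\varepsilon\nu_\lambda)^{2e}.$$
Each summand is rational in $z$ and vanishes at infinity. Its only pole is at $\zeta_\lambda=-1$ and has order at most $2e$. So $p_k=MF$ is a monic affine family. It is complex affine if the $\ell_j$ are.

The complement of $U$ is a compact subset of the open left half-plane containing $-1$. For small $\varepsilon$ it corresponds, in every coordinate $\zeta_\lambda$, to a subset of $\Omega$. In particular, the roots of $M$ lie in $\Omega$. On $|u|\le1+\kappa$ we have $\psi_j^\varepsilon\to\psi_j$ uniformly and $|\psi_j^\varepsilon(u)|\le C|u|$. This gives (a). It also gives (b), since all other local coordinates tend to infinity when one of them stays bounded. By Lemma 4, the stability region is bounded and homotopy equivalent to $X$.

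If $\Omega$ is invariant under conjugation, choose the arc in the upper half-plane. Add the mirror summands at the points $\bar z_\lambda$, and the corresponding factors of $M$. The family is then real. For each $\varepsilon$, a sufficiently small change of its non-leading coefficients preserves (a) and (b). So the coefficients can be taken rational. ∎

## 7. Classification and standard stability problems

*Proof of Theorem 1.* For $d=0$ the regions are finite unions of open intervals, so necessity in part 1 and all of part 2 are clear. For $d\ge1$ they follow from Theorems 6 and 7, which also apply to regions of $D$-decomposition.

For sufficiency, restrict the presentation from Theorem 8 to $\mathbb R\times\mathbb C^d=\mathbb R^{2d+1}$ and apply Theorem 9. If the complex is connected, the resulting stability region is itself a region of $D$-decomposition. The empty set is realized by a family with a fixed unstable factor. ∎

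*Proof of Theorem 3.* The first claim follows from Theorems 8 and 9 with $d=q-1$.

For the second, Theorem 6 and Proposition 1 give $H^j(G;\mathbb Z)=0$ for all $j\ge q$. So $H_j(G)=0$ for $j\ge q$, and $H_{q-1}(G)$ is free. A simply connected finite complex with this homology is homotopy equivalent to one of dimension less than $q$ [Hat, Proposition 4C.1]. ∎

In particular, a finite $d$-complex $K$ with $H^d(K;\mathbb Z)\ne0$, $d\ge1$, requires exactly $2d+1$ real parameters for Hurwitz or Schur stability.

*Proof of Theorem 4.* Taking $D$ monic makes the closed-loop polynomial a three-parameter family. So necessity follows from Theorem 6.

For sufficiency, write $x(z)=x_I+x_Pz+x_Dz^2$. Then
$$x(i)=u+it,\qquad x(2i)=w+2it,$$
where $(u,w,t)$ are linear coordinates on $\mathbb R^3$.

Let $g_1,\dots,g_c$ be the required genera. For each $s=1,\dots,c$ draw the following segments across the strip $2s\le t\le2s+1$:

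- in the $(u,t)$-plane, two segments with a common lower end;
- in the $(w,t)$-plane, $g_s+1$ segments with a common upper end.

Let $X$ be the set of points whose two projections lie in these two forests. It is the disjoint union of the complete bipartite graphs $K_{2,g_s+1}$, whose first Betti numbers are $g_s$.

Each forest is an intersection of two polygonal trees: join consecutive components in two ways, by arcs that share only their endpoints. So $X$ has a planar presentation with $\ell_j(x)=x(i\theta_j)$ and $\theta_j\in\{1,2\}$. Translate $X$ so that $0\in X$. Then $0\in F_j$, and the $\ell_j$ can be kept linear.

Form the local factors of Section 6. Put $z_\lambda=i(\theta_j+n_\lambda\sqrt\varepsilon)$, with distinct integers $n_\lambda$, and define
$$H(z)=\sum_{\lambda=(j,\omega)}\Big(\frac{1+z_\lambda}{1+z}\Big)^2\psi_j^\varepsilon(\omega B(\zeta_\lambda))+\text{mirror terms}+\frac{\eta}{(1+z)^3}.$$
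Here $\eta\in\{0,\varepsilon\}$ is chosen so that $H(0)\ne0$. Write $H=-N/M$ with real polynomials, where $M$ is monic and Hurwitz stable. Then $\deg N\le\deg M-3$ and $N(0)\ne0$.

The function $F=1-x(z)H(z)$ satisfies (a) of Lemma 4, because $|x(z)|\le C|x|\,|1+z|^2$ on $\overline\Pi$. It satisfies (b), because $z_\lambda\to i\theta_j$ and the distances between these points, divided by $\varepsilon$, tend to infinity. So the stability region of $M+xN$ is homotopy equivalent to $X$. By Theorems 6 and 7 it is homeomorphic to the required union of handlebodies.

Finally put $c_0=M(0)/N(0)$ and $D=(M-c_0N)/z$. Then
$$M+xN=zD+(c_0+x)N,\qquad\deg N\le\deg D-2.$$
So this region is a translate of the set of stabilizing PID gains of $N/D$. ∎

*Proof of Theorem 5.* Take a finite group presentation. By Theorems 8 and 9, its presentation complex is homotopy equivalent to the Hurwitz stability region of a rational five-parameter family.

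A rational family whose region is connected and has this fundamental group can be found by search. Enumerate the rational families and triangulate their stability regions, which is effective [BPR]. For the connected ones, compute presentations of the fundamental groups. In parallel, look for Tietze transformations leading to the given presentation. The search terminates.

An algorithm for simple connectivity would therefore decide whether a finitely presented group is trivial. This is impossible by the Adian–Rabin theorem [Rab]. ∎

For Hurwitz stability with $2q$ parameters, every finite complex of dimension less than $q$ occurs. Every region is homotopy equivalent to a complex of dimension at most $q$ with $H^q(\,\cdot\,;\mathbb Z)=0$. The proof of Proposition 1 does not apply to local coefficients, so the following remains open.

**Question 1.** Is every Hurwitz stability region with $2q$ real parameters homotopy equivalent to a complex of dimension less than $q$? In particular, are the fundamental groups of four-parameter regions free?

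## References

- [Adi] K. Adiprasito, *Combinatorial stratifications and minimality of 2-arrangements*, arXiv:1211.1224.
- [AF] A. Andreotti, T. Frankel, *The Lefschetz theorem on hyperplane sections*, Ann. of Math. 69 (1959).
- [BaS] G. Barkai, I. Shames, *On the NP-hardness of unconstrained static output feedback stabilization*, arXiv:2609.38728.
- [BCR] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
- [BDLS] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim. 18 (2007).
- [BMM] J. Bu, A. Mesbahi, M. Mesbahi, *On topological properties of the set of stabilizing feedback gains*, arXiv:1904.08451.
- [BoS] J. Borcea, B. Shapiro, *Classifying real polynomial pencils*, arXiv:math/0404215.
- [BPR] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
- [Cla] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
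- [Con] E. H. Connell, *A topological H-cobordism theorem for $n\ge5$*, Illinois J. Math. 11 (1967).
- [DF] K. Diederich, J. E. Fornæss, *Smoothing q-convex functions and vanishing theorems*, Invent. Math. 82 (1985).
- [DHB] A. Datta, M.-T. Ho, S. P. Bhattacharyya, *Structure and Synthesis of PID Controllers*, Springer, 2000.
- [DRS] S. Debus, C. Riener, R. Schabert, *Slices of stable polynomials and connections to the Grace–Walsh–Szegő theorem*, arXiv:2402.05905.
- [FM] A. Fam, J. Meditch, *A canonical parameter space for linear systems design*, IEEE Trans. Automat. Control 23 (1978).
- [GP] E. N. Gryazina, B. T. Polyak, *Stability regions in the parameter space: D-decomposition revisited*, Automatica 42 (2006).
- [Gro] M. Gromov, *Sign and geometric meaning of curvature*, Rend. Sem. Mat. Fis. Milano 61 (1991).
- [Hat] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.
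- [HS] D. Henrion, M. Šebek, *Plane geometry and convexity of polynomial stability regions*, arXiv:0801.2499.
- [Löf] J. Löfberg, *Static output-feedback stabilization is NP-hard*, arXiv:2609.16886.
- [Maz] B. Mazur, *Stable equivalence of differentiable manifolds*, Bull. Amer. Math. Soc. 67 (1961).
- [Nei] Yu. I. Neimark, *Stability of Linearized Systems* (in Russian), Leningrad, 1949.
- [Phi] A. Phillips, *Submersions of open manifolds*, Topology 6 (1967).
- [Rab] M. O. Rabin, *Recursive unsolvability of group theoretic problems*, Ann. of Math. 67 (1958).
- [Vio] G. Violet, *Continuity argument revisited: geometry of root clustering via symmetric products*, arXiv:1512.08645.
- [Wal] C. T. C. Wall, *Classification problems in differential topology IV: Thickenings*, Topology 5 (1966).
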